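\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{A short proof of consistency in first-order GLARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and self-contained proof of the theorem of Gomtsyan, L\'evy-Leduc, Ouadah, Sansonnet and Blein on the consistency of the moving average coefficient estimator in the first-order Poisson GLARMA model. A zero count resets the recursion of the model for all parameter values at once. We first show that the zeros cut the observations into independent blocks whose common law has finite entropy. Then we compare the fitted law of a block with the observed block frequencies. The only limit theorem needed is the strong law of large numbers for i.i.d.\ variables. The argument gives almost sure convergence, for every initial distribution and without compactness of the parameter set.
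\end{abstract}

\maketitle

\section{Introduction}

Generalized Linear Autoregressive Moving Average (GLARMA) models describe a series of counts through a conditional mean that is updated by past residuals. Their likelihood is easy to evaluate. Its asymptotic behavior is harder to study, because the update iterates an exponential function.

For the first-order Poisson model, Davis, Dunsmuir and Streett established ergodicity in \cite{DDS03} and gave the ingredients of a central limit theorem for the maximum likelihood estimator in \cite{DDS05}. Consistency of the estimator of the moving average coefficient is Theorem 2.1 of Gomtsyan, L\'evy-Leduc, Ouadah, Sansonnet and Blein \cite{G22}. Their argument goes through Doeblin's condition, uniform ergodicity, the ergodic theorem and stochastic equicontinuity, with the aim of showing that the normalized log-likelihood converges uniformly.

A general theory for observation-driven models is due to Douc, Doukhan and Moulines \cite{DDM}. It works with stationary ergodic data, a compact parameter set and a stationary approximation of the likelihood, and it shows that the estimator approaches the maximizers of a limiting criterion. Ergodicity and the identification of these maximizers have to be checked for each model.

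The model studied here is the following. Let $\beta$ and $\gamma^\star$ be real numbers, let $(\F_t)_{t\geq0}$ be a filtration and let $W_1^\star$ be any real $\F_0$-measurable random variable. The observations $(Y_t)_{t\geq1}$ are adapted and satisfy
\begin{equation}\label{eq:model}
Y_t\mid\F_{t-1}\sim\mathcal{P}\big(e^{W_t^\star}\big),\qquad
W_{t+1}^\star=\beta+\gamma^\star\big(Y_te^{-W_t^\star}-1\big),\qquad t\geq1,
\end{equation}
where $\mathcal{P}(\mu)$ is the Poisson law of mean $\mu$. In the notation of \cite{G22}, $q=1$, $\beta=\beta_0^\star$ and $\gamma^\star=\gamma_1^\star$. Both the stationary start and the start $W_1^\star=\beta$ are allowed.

Our purpose is to prove the consistency theorem of \cite{G22} directly, by cutting the sample at its zeros. The ingredients have well-known sources. The fact that a zero count sends the true state to $\beta-\gamma^\star$ is used in \cite{DDS03,G22} to obtain ergodicity, and the first bound of Lemma \ref{lem:two} is a variant of the minorization in \cite{DDS03}. Splitting a Markov chain into independent excursions is Doeblin's classical method, see \cite{Chung}. The sign of discrete log-likelihood terms is also exploited in \cite{DDM}. Proposition \ref{prop:rao} is a form of Rao's theorem \cite{Rao} on multinomial laws with infinitely many cells, and we include its short proof. The point of this note is that the zeros split the likelihood at \emph{every} parameter value, so that the whole problem reduces to Rao's i.i.d.\ setting.

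Section \ref{sec:inference} recalls the estimator, describes the block decomposition and states the results. Section \ref{sec:proofs} contains the complete proofs. The Appendix, which is not used in the proofs, shows that uniform convergence of the normalized log-likelihood can fail under the hypotheses of \cite{G22}.

\section{Statistical inference}\label{sec:inference}

\subsection{The classical estimation procedure}

As in \cite[Theorem 2.1]{G22}, the intercept $\beta$ is known and $\gamma^\star$ is estimated by maximizing
\[
L_n(\gamma)=\sum_{t=1}^n\big(Y_tW_t(\gamma)-e^{W_t(\gamma)}\big),
\]
where
\begin{equation}\label{eq:filter}
W_1(\gamma)=\beta,\qquad W_{t+1}(\gamma)=\beta+\gamma\big(Y_te^{-W_t(\gamma)}-1\big).
\end{equation}
Write $\pi(y\mid w)=\exp(yw-e^w)/y!\in(0,1)$ for the Poisson probabilities. Maximizing $L_n$ amounts to minimizing
\[
C_n(\gamma)=-\sum_{t=1}^n\log\pi\big(Y_t\mid W_t(\gamma)\big)=-L_n(\gamma)+\sum_{t=1}^n\log(Y_t!),
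\]
which is a sum of nonnegative terms.

\subsection{Decomposition into blocks}

By \eqref{eq:model} and \eqref{eq:filter},
\begin{equation}\label{eq:reset}
Y_t=0\quad\Longrightarrow\quad W_{t+1}^\star=\beta-\gamma^\star\ \text{ and }\ W_{t+1}(\gamma)=\beta-\gamma\ \text{ for all }\gamma\in\mathbb{R}.
\end{equation}
A \emph{block} is a finite sequence of integers $b=(y_1,\dots,y_m)$, $m\geq1$, with $y_1,\dots,y_{m-1}\geq1$ and $y_m=0$. On the countable set $\B$ of blocks, define
\[
p_\gamma(b)=\prod_{j=1}^m\pi(y_j\mid w_j),\qquad\text{where }\ w_1=\beta-\gamma,\quad w_{j+1}=\beta+\gamma\big(y_je^{-w_j}-1\big).
\]
This is the probability that the model with coefficient $\gamma$, started at $\beta-\gamma$, produces a series beginning with $b$. A series begins with at most one block, so $\sum_{b}p_\gamma(b)\leq1$. The shortest block already determines the parameter:
\begin{equation}\label{eq:ident}
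p_\gamma\big((0)\big)=\exp\big(-e^{\beta-\gamma}\big).
\end{equation}

Let $T_0<T_1<\cdots$ be the times $t\geq1$ at which $Y_t=0$, and let $B_k=(Y_{T_{k-1}+1},\dots,Y_{T_k})$ for $k\geq1$. By \eqref{eq:reset}, for all $\gamma$ and $N$,
\begin{equation}\label{eq:split}
C_{T_N}(\gamma)=C_{T_0}(\gamma)-\sum_{k=1}^N\log p_\gamma(B_k).
\end{equation}

\subsection{Consistency results}

\begin{theo}\label{theo:main}
Let $(Y_t)$ satisfy \eqref{eq:model}. With probability one, every real sequence $(\widehat\gamma_n)$ such that $L_n(\widehat\gamma_n)\geq L_n(\gamma^\star)$ for all $n$ converges to $\gamma^\star$.

In particular, if $\Gamma\subset\mathbb{R}$ contains $\gamma^\star$ and the estimator $\widehat\gamma_n$ maximizes $L_n$ over $\Gamma$, then $\widehat\gamma_n\to\gamma^\star$ almost surely, and hence in probability.
\end{theo}

Theorem 2.1 of \cite{G22} is the convergence in probability in the case where $\Gamma$ is compact, $0\notin\Gamma$ and $W_1^\star$ has the stationary distribution.

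We deduce Theorem \ref{theo:main} from two propositions. The first concerns only the true parameter, and the second does not involve the model. The entropy of a probability $f$ on $\B$ is $H(f)=-\sum_bf(b)\log f(b)$, with $0\log0=0$.

\begin{prop}\label{prop:blocks}
Almost surely, $(Y_t)$ has infinitely many zeros. The blocks $B_1,B_2,\dots$ are i.i.d.\ with law $p=p_{\gamma^\star}$, and $H(p)<\infty$.
\end{prop}

\begin{prop}\label{prop:rao}
Let $B_1,B_2,\dots$ be i.i.d.\ with a law $p$ on $\B$ such that $H(p)<\infty$. The following holds with probability one. If integers $N_n\to\infty$ and functions $g_n:\B\to(0,1]$ with $\sum_bg_n(b)\leq1$ satisfy
\begin{equation}\label{eq:fit}
\limsup_{n\to\infty}\Big(-\frac1{N_n}\sum_{k=1}^{N_n}\log g_n(B_k)\Big)\leq H(p),
\end{equation}
then $g_n(b)\to p(b)$ for every $b\in\B$.
\end{prop}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:blocks}}

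We begin with two bounds on the count two steps ahead.

\begin{lemma}\label{lem:two}
Let $K=1+|\beta|+2|\gamma^\star|$ and $\varepsilon=\frac12\exp(-e^{2K})$. For all $t\geq0$,
\[
\PP(Y_{t+2}=0\mid\F_t)\geq\varepsilon\qquad\text{and}\qquad\EE[\log(1+Y_{t+2})\mid\F_t]\leq K.
\]
\end{lemma}

\begin{proof}
Put $W=W_{t+2}^\star$. Since $\EE[Y_{t+1}e^{-W_{t+1}^\star}\mid\F_t]=1$, \eqref{eq:model} gives $\EE[\,|W|\mid\F_t]\leq K-1$. By Markov's inequality, $\PP(W\leq2K\mid\F_t)\geq1/2$. The first bound follows because $\PP(Y_{t+2}=0\mid\F_{t+1})=\exp(-e^W)$. The second follows because, by Jensen's inequality,
\[
\EE[\log(1+Y_{t+2})\mid\F_{t+1}]\leq\log(1+e^W)\leq1+|W|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:blocks}]
For $s,j\geq0$, let $A_{s,j}\in\F_{s+j}$ be the event that none of $Y_{s+1},\dots,Y_{s+j}$ is zero. Since $A_{s,j+2}\subset A_{s,j}\cap\{Y_{s+j+2}\neq0\}$, Lemma \ref{lem:two} gives by induction
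\begin{equation}\label{eq:tail}
\PP(A_{s,j}\mid\F_s)\leq(1-\varepsilon)^{\lfloor j/2\rfloor}.
\end{equation}
Hence, almost surely, there is a zero after every time $s$.

On the event $\{T_{k-1}=s\}\in\F_s$ we have $W_{s+1}^\star=\beta-\gamma^\star$, so successive conditioning in \eqref{eq:model} gives $\PP(B_k=b\mid\F_s)=p(b)$. On the same event, $B_1,\dots,B_{k-1}$ are determined by $Y_1,\dots,Y_s$. Summing over $s$ shows that $B_k$ has law $p$ and is independent of the earlier blocks.

It remains to bound the entropy. For $b=(y_1,\dots,y_m)$, put $c(b)=\sum_j\log(1+y_j)$. On $\{T_0=s\}$, the count $Y_{s+j+2}$ can belong to $B_1$ only if $A_{s,j}$ occurs, so
\[
c(B_1)\leq Y_{s+1}+\sum_{j\geq0}\mathbf{1}_{A_{s,j}}\log(1+Y_{s+j+2}).
\]
Conditioning the $j$th term on $\F_{s+j}$, using Lemma \ref{lem:two} and \eqref{eq:tail}, and summing over $s$, we get $\EE[c(B_1)]\leq e^{\beta-\gamma^\star}+2K/\varepsilon$. The weights $r(b)=e^{-2c(b)}$ are summable, since the blocks of length $m$ have total weight $\rho^{m-1}$ with $\rho=\sum_{y\geq1}(1+y)^{-2}<1$. Finally, $\log u\leq u$ gives
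\[
-p(b)\log p(b)=p(b)\log\frac{r(b)}{p(b)}+2p(b)c(b)\leq r(b)+2p(b)c(b).
\]
Thus $H(p)\leq\sum_br(b)+2\,\EE[c(B_1)]<\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rao}}

Let $f_N(b)$ be the proportion of $B_1,\dots,B_N$ equal to $b$. By the strong law of large numbers, almost surely $f_N(b)\to p(b)$ for all $b\in\B$. We work on this event. Since $-x\log x$ is continuous and nonnegative on $[0,1]$, Fatou's lemma gives $\liminf_NH(f_N)\geq H(p)$.

For $x,y>0$, the inequality $\log u\leq u-1$ at $u=\sqrt{y/x}$ yields
\[
x\log(x/y)\geq2x-2\sqrt{xy}=(\sqrt x-\sqrt y)^2+x-y,
\]
and this remains true for $x=0$. Take $x=f_{N_n}(b)$ and $y=g_n(b)$, and sum over $b$. As $\sum_bg_n(b)\leq1$, we obtain
\[
\sum_b\Big(\sqrt{f_{N_n}(b)}-\sqrt{g_n(b)}\Big)^2\leq-\frac1{N_n}\sum_{k=1}^{N_n}\log g_n(B_k)-H(f_{N_n}).
\]
By \eqref{eq:fit}, the upper limit of the right-hand side is at most $H(p)-H(p)=0$. Hence $g_n(b)$ has the same limit $p(b)$ as $f_{N_n}(b)$. \qed

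\subsection{Proof of Theorem \ref{theo:main}}

For $n\geq T_1$, define $N_n$ by $T_{N_n}\leq n<T_{N_n+1}$. By Proposition \ref{prop:blocks}, $N_n\to\infty$ almost surely. Since the terms of $C_n$ are nonnegative, \eqref{eq:split} and the assumption on $\widehat\gamma_n$ give
\[
-\sum_{k=1}^{N_n}\log p_{\widehat\gamma_n}(B_k)\ \leq\ C_n(\widehat\gamma_n)\ \leq\ C_n(\gamma^\star)\ \leq\ C_{T_0}(\gamma^\star)-\sum_{k=1}^{N_n+1}\log p(B_k).
\]
The term $C_{T_0}(\gamma^\star)$ is finite and does not depend on $n$, and the variables $-\log p(B_k)$ are i.i.d.\ with finite mean $H(p)$. By the strong law of large numbers, the right-hand side divided by $N_n$ tends to $H(p)$ almost surely. Therefore, outside a null set that does not depend on $(\widehat\gamma_n)$, Proposition \ref{prop:rao} applies to $g_n=p_{\widehat\gamma_n}$. For $b=(0)$, by \eqref{eq:ident}, it states that
\[
\exp\big(-e^{\beta-\widehat\gamma_n}\big)\longrightarrow\exp\big(-e^{\beta-\gamma^\star}\big),
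\]
that is, $\widehat\gamma_n\to\gamma^\star$. \qed

\begin{rem}
The intercept can be estimated at the same time. Let $\beta$ vary in $L_n$ and in the block law, now written $p_{\beta,\gamma}$. If the likelihood at $(\widehat\beta_n,\widehat\gamma_n)$ is at least that at the true pair, the same proof gives $p_{\widehat\beta_n,\widehat\gamma_n}(b)\to p(b)$ for all $b$, almost surely. With $a=e^{\beta-\gamma}$,
\[
p_{\beta,\gamma}\big((0)\big)=e^{-a},\qquad p_{\beta,\gamma}\big((1,0)\big)=ae^{-a}\exp\big(-ae^{\gamma/a}\big).
\]
These formulas express $a$, then $\gamma$, then $\beta$ as continuous functions of two block probabilities. Hence $(\widehat\beta_n,\widehat\gamma_n)$ is strongly consistent.
\end{rem}

\section{Conclusion}

Apart from an initial and a final piece, the likelihood of the first-order Poisson GLARMA model is that of an i.i.d.\ sample of blocks. This simplifies the consistency proof in two ways. Firstly, no stationary version of the process has to be constructed, and no ergodic theory is used. Secondly, all moment bounds are taken at the true parameter, so neither equicontinuity nor a limiting criterion is needed. Time-varying covariates make the blocks depend on their starting times; like the theorem of \cite{G22}, ours does not cover them.

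\section*{Appendix}

We show that $L_n(\gamma)/n$ need not have a finite limit. Take $\beta=-1$, $\gamma^\star=1$, any initial distribution, and $\Gamma=\{-1,1\}$, which is compact and does not contain $0$.

At $\gamma=-1$, recursion \eqref{eq:filter} reads $W_{t+1}(-1)=-Y_te^{-W_t(-1)}$. Thus $W_t(-1)\leq0$ for all $t$, and every term of $L_n(-1)$ is negative. Put $u_0=u_1=0$ and $u_{j+1}=e^{u_j}$ for $j\geq1$. By induction, $W_t(-1)\leq-u_j$ at the $j$th position of a block. Let $\ell_k$ be the length of $B_k$. Keeping only the term of the last positive count in each complete block, when there is one, gives
\[
L_n(-1)\leq-\sum_{k=1}^{N_n}u_{\ell_k-1}.
\]
Since $W_t^\star\geq-2$ for $t\geq2$, we have $\PP(\ell_1>j)\geq\eta^j$ with $\eta=1-\exp(-e^{-2})>0$. As $(u_j)$ is nondecreasing and grows faster than any geometric sequence, $\EE[u_{\ell_1-1}]\geq\sup_j\eta^ju_j=\infty$. On the other hand, $\EE[\ell_1]<\infty$ by \eqref{eq:tail}, so $N_n/n\to1/\EE[\ell_1]>0$ almost surely. By the strong law of large numbers, $L_n(-1)/n\to-\infty$ almost surely.

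Consequently, the uniform convergence stated in \cite[Proposition 2.4]{G22} does not hold for this $\Gamma$. The consistency theorem of \cite{G22} is nevertheless true as stated, by Theorem \ref{theo:main}.

\end{document}
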